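# Tracing the General Parametric Center Without Monotonicity: Bounds in Terms of the Rank of the Deformation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the path of analytic centers of a system $(A+\alpha B)x\le b+\alpha d$ of $m$ inequalities, $0\le\alpha\le1$, with no sign condition on the deformation. The feasible sets are assumed to be bounded and to have interior points. A condition number $C$ measures how thin they become, relative to the speed of the moving inequalities. A uniform grid gives a piecewise-linear path of approximate centers with $O(mC)$ pieces.

We show that if $[B,\ d]$ has rank at most $k$, then an adaptive Newton method, started near the initial center, needs only $O(k^{5/4}(mC)^{1-1/(400\sqrt k)})$ pieces and iterations. Conversely, for large $k$ there are systems with at most $k$ moving inequalities and $O_k(\ln^3C)$ inequalities in all, on which every feasible piecewise-linear path has $\Omega_k(C^{1-O(k^{-1/3})})$ pieces. The optimal exponent of $C$ is therefore $1-k^{-\Theta(1)}$, and it approaches 1 more slowly than the rate $1/k$ given by a packing argument. We do not determine the exact power of $k$, which lies between $1/3$ and $1/2$. Applications are given to parametric linear programs with bounded solutions, to the von Neumann model with signed inputs, and to linear separation with a margin.

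## 1 Introduction

Let $A$ and $B$ be $m\times n$ matrices, and let $b$ and $d$ be $m$-vectors. For a scalar $\alpha$, the *analytic center* $\hat x_\alpha$ of the system $(A+\alpha B)x\le b+\alpha d$ solves

$$CP(\alpha):\qquad \max_{x,s}\ \sum_{i=1}^m\ln s_i\qquad s.t.\quad (A+\alpha B)x+s=b+\alpha d,\quad s>0 .$$

(See Sonnevend [20].) The *general parametric center problem* of Tan and Freund [21] asks for a piecewise-linear path that stays close to $\hat x_\alpha$ over a given range of $\alpha$. The case $B=0$ contains Renegar's method for linear programming [17] and was treated in [7].

Tan and Freund assume that $Bx\ge d$ on the feasible set, so that every inequality tightens as $\alpha$ grows. Later interior-point methods for fractional programs and related problems keep a sign condition of this kind. (See Boyd and El Ghaoui [4], Nesterov and Nemirovskii [16], Nemirovski [13,14] and Ye [22].) Under that condition, polynomial-time bounds are known.

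Less is known when some inequalities tighten while others relax, as is usual in sensitivity analysis. Freund [6] and Zuidwijk [23] describe the local behavior of a linear program whose matrix depends on a parameter. Miftari et al. [12] bound its optimal value over an interval, and Istace et al. [9] study its solutions. When the dependence on the parameter is concave, $O(\varepsilon^{-1/2})$ pieces give accuracy $\varepsilon$ (Giesen et al. [8]), but a parameter in the matrix destroys concavity. For general deformations, we know of no published bound on the number of pieces that is sublinear in the condition number.

In this paper we drop the sign condition and relate the difficulty of the problem to the rank $k$ of the deformation. Our starting point is that one sign property survives. Every path of centers carries a skew-symmetric kernel of rank at most $2k$ that is nonnegative above the diagonal. We prove that such a kernel, scaled to be at most 1, can exceed $\varepsilon$ on only $(2k/\varepsilon)^{O(\sqrt k)}$ nonoverlapping intervals. This gives a saving of order $1/\sqrt k$ in the exponent of the condition number. We then construct systems on which no method can save more than $O(k^{-1/3})$.

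Several ideas are borrowed from other fields. Reweighting a distribution at an entropy cost of order $\sqrt{\text{rank}}$ appears in Lovett [11] and in Barak, Kothari and Steurer [3]. The link between third moments and the stability of a covariance matrix is familiar from Eldan [5]. Our lower bound uses the low-rank approximation of the triangular matrix (see Alon et al. [1]) and the relaxations of Sherali and Adams [19]. It was suggested in part by the rough vertical curves of Antonelli and Young [2].

### Notation

We write $e$ for a vector of ones, and $S$, $W$ for the diagonal matrices formed from vectors $s$, $w$. The norm $\|\cdot\|$ is the Euclidean norm or its operator norm. The Frobenius norm is $\|\cdot\|_F$, and $\|\cdot\|_*$ is the sum of the singular values. Absolute values and logarithms of vectors are taken componentwise. Constants in $O(\cdot)$ are absolute unless a subscript shows otherwise. Put

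$$A_\alpha=A+\alpha B,\qquad s_\alpha(x)=b+\alpha d-A_\alpha x,\qquad \mathcal X_\alpha=\{x\mid s_\alpha(x)\ge0\},\qquad \hat s_\alpha=s_\alpha(\hat x_\alpha).$$

Suppose $s=s_\alpha(x)>0$. As in [21], $x$ is a *$\delta$-approximate center* if $\|S^{-1}A_\alpha(x-\hat x_\alpha)\|\le\delta$. The Newton decrement at $x$ is

$$\tau_\alpha(x)=\max\{e^TS^{-1}A_\alpha\xi\ \mid\ \|S^{-1}A_\alpha\xi\|\le1\}.$$

Positive vectors are compared in the metric $\rho(s,s')=\|\ln s-\ln s'\|$.

### Assumptions

Throughout, $k\ge1$ is an integer with $\operatorname{rank}[B,\ d]\le k$. For example, $k$ may be the number of inequalities that move.

**Assumption 1.** For each $\alpha\in[0,1]$, the set $\{x\mid s_\alpha(x)>0\}$ is nonempty and bounded.

**Assumption 2.** A vector $u\ge0$ is given such that $|Bx-d|\le u$ for all $x\in\mathcal X_\alpha$ and all $\alpha\in[0,1]$.

A *condition number* is any $C\ge1$ such that for each $\alpha\in[0,1]$ some $x$ satisfies

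$$s_\alpha(x)\ge u/C. \tag{1}$$

This notion is invariant under affine changes of variables, and under scaling the inequalities together with $u$.

**Remark:** Suppose the rows of $[B,\ d]$ have norm at most 1, and each $\mathcal X_\alpha$ lies in the ball $\|x\|\le R$ and contains a point with all slacks at least $r$, where $0<r\le 1$. Then we may take $u=(R+1)e$ and $C=(R+1)/r$.

Section 2 contains the main results and the algorithm, Section 3 the applications, and Section 4 the proofs. Standard facts are collected in the Appendix.

## 2 Main Results

We work in exact arithmetic and count the linear systems solved.

**Theorem 2.1 (Upper Bound Theorem)** *Suppose Assumptions 1 and 2 hold, and an interior point $x^0$ of $\mathcal X_0$ with $\tau_0(x^0)\le1/4$ is given. Then Algorithm NPCP below produces a continuous piecewise-linear path $\bar x_\alpha$ that is a $\frac1{10}$-approximate center for every $\alpha\in[0,1]$. The number of iterations, and hence of pieces, is*

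$$O\!\left(k^{5/4}\,(mC)^{\,1-\frac1{400\sqrt k}}\right). \tag{2}$$

*The initialization and each iteration solve $O(\ln\ln(8mC))$ systems of $n$ linear equations.*

The next theorem applies to all feasible paths, whether or not they follow the centers.

**Theorem 2.2 (Lower Bound Theorem)** *There are absolute constants $c$ and $k_0$ with the following property. For each $k\ge k_0$ there are systems satisfying Assumptions 1 and 2, with arbitrarily large condition numbers $C$, such that*

*(i) at most $k$ inequalities move, and $m=O_k(\ln^3C)$;*

*(ii) every piecewise-linear path with $x_\alpha\in\mathcal X_\alpha$ for all $\alpha\in[0,1]$ has $\Omega_k\big(C^{\,1-c\,k^{-1/3}}\big)$ pieces.*

Let $\theta_k$ be the infimum of those $\theta$ for which $m^{O_k(1)}C^\theta$ pieces always suffice for a path of $\frac1{10}$-approximate centers. For $k\ge k_0$, the two theorems give

$$\frac1{400\,k^{1/2}}\ \le\ 1-\theta_k\ \le\ \frac{c}{k^{1/3}} . \tag{3}$$

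In particular, no exponent below 1 works for all ranks.

**Remark:** The constants have not been optimized, and (3) is informative about the order in $k$ rather than about small ranks. The remaining gap is tied to the least rank of a matrix that is entrywise within $1/4$ of the triangular 0–1 matrix of order $2^q$. The best bounds we know for that rank are $\Omega(q^2)$ and $O(q^3)$; see [1]. If it is $O(q^2)$, then Section 4.3 shows that $1-\theta_k=\Theta(k^{-1/2})$. By the same construction, replacing $k^{1/2}$ in (3) by a smaller power of $k$ would improve the bound $\Omega(q^2)$.

### 2.1 A Nonmonotone Parametric Center Algorithm

The algorithm of [21] keeps each step short enough that the current point remains feasible. Any such method takes $\Omega(C)$ steps even on the sliding interval $\alpha\le x\le\alpha+2/C$. We therefore carry the *slack vector* forward instead of the point. For $w>0$, define

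$$\mathcal N_\alpha(w)=\arg\min_x\ \|W^{-1}s_\alpha(x)-2e\|. \tag{4}$$

This takes one $n\times n$ linear system. When $w=s_\alpha(x)$, it is the ordinary Newton iterate from $x$ in $CP(\alpha)$.

For $s=s_\alpha(x)>0$, put $\omega_\alpha(x)=u^TS^{-1}e$. We call $x$ *well centered* at $\alpha$ if

$$(1+\omega_\alpha(x))\,\tau_\alpha(x)\le10^{-3}.$$

**Algorithm NPCP**

INPUT: $A,\ B,\ b,\ d,\ u,\ x^0$.

INITIALIZATION: Take Newton steps from $x^0$ until a point $x$ is well centered at 0. Start a list with the single interval $[0,1]$.

ITERATION: Perform the following steps while the list is nonempty.

**Step 1.** Remove the leftmost interval $[\alpha,\beta]$. Set $h=\beta-\alpha$, $s=s_\alpha(x)$ and $x'=\mathcal N_\beta(s)$. If $\|S^{-1}s_\beta(x')-e\|>1/2$, go to Step 4.

**Step 2.** Replace $x'$ by $\mathcal N_\beta(s_\beta(x'))$ until $x'$ is well centered at $\beta$. Set $s'=s_\beta(x')$.

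**Step 3.** If

$$(1+h\,\omega_\alpha(x))\,\|S^{-1}s'-e\|+h\,\|S^{-1}B(x'-x)\|\le\tfrac1{20}, \tag{5}$$

*accept* the interval: let the path run linearly from $x$ to $x'$ on $[\alpha,\beta]$, set $x\leftarrow x'$, and end the iteration.

**Step 4.** *Reject* the interval, and put its two halves on the list.

The algorithm uses neither $k$ nor $C$.

### 2.2 Complexity Analysis of the Algorithm

The main task is to bound how often the slack vector $\hat s_\alpha$ can change appreciably. Define

$$F(\alpha,\beta)=e^T\hat S_\beta^{-1}(B\hat x_\alpha-d)-e^T\hat S_\alpha^{-1}(B\hat x_\beta-d).$$

**Lemma 2.1** *The kernel $F$ is skew-symmetric and has rank at most $2k$. For $\alpha,\beta\in[0,1]$,*

$$u^T\hat S_\alpha^{-1}e\le mC,\qquad |F(\alpha,\beta)|\le2mC,\qquad (\beta-\alpha)F(\alpha,\beta)\ge\rho(\hat s_\alpha,\hat s_\beta)^2. \tag{6}$$

**Proof:** Each of the two terms of $F$ factors through $[B,\ d]$, which gives the rank. Since $A_\beta^T\hat S_\beta^{-1}e=0$, we have

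$$e^T\hat S_\beta^{-1}s_\beta(x)=m\qquad\text{for all }x\in\mathbf R^n. \tag{7}$$

Taking $x$ as in (1) gives the first inequality, and Assumption 2 then gives the second. Taking $x=\hat x_\alpha$ in (7) gives

$$e^T\hat S_\beta^{-1}\hat s_\alpha-m=(\beta-\alpha)\,e^T\hat S_\beta^{-1}(B\hat x_\alpha-d).$$

Add the same identity with $\alpha$ and $\beta$ exchanged. With $t_i=(\hat s_\alpha)_i/(\hat s_\beta)_i$, we obtain

$$(\beta-\alpha)F(\alpha,\beta)=\sum_i(t_i+t_i^{-1}-2)\ge\sum_i(\ln t_i)^2.\qquad Q.E.D.$$

Thus $F(\alpha,\beta)\ge0$ whenever $\alpha\le\beta$, although nothing was assumed about the signs of the data. The following theorem, proved in Section 4.1, exploits this.

**Theorem 2.3** *Let $F$ be any skew-symmetric kernel of rank at most $2k$ on a set of real numbers, with $0\le F(\alpha,\beta)\le1$ for $\alpha\le\beta$. Suppose that*

$$\alpha_1<\beta_1\le\alpha_2<\beta_2\le\dots\le\alpha_N<\beta_N$$

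*and $F(\alpha_i,\beta_i)\ge\varepsilon>0$ for all $i$. Then $N\le(2000k^4/\varepsilon)^{98\sqrt k}$.*

**Remark:** For $i<j$ we have $F(\beta_i,\alpha_j)-F(\beta_i,\alpha_i)\ge\varepsilon$. The columns $F(\cdot,\alpha_i)$ are therefore $\varepsilon$-separated in a space of dimension at most $2k$, and packing gives $N\le(3/\varepsilon)^{2k}$. The point of the theorem is that the exponent can be reduced from order $k$ to order $\sqrt k$.

**Corollary 2.1** *Let $\theta=1/(100\sqrt k)$ and $0<\gamma\le1$. A family of nonoverlapping intervals $[\alpha,\beta]\subset[0,1]$ with $\rho(\hat s_\alpha,\hat s_\beta)\ge\gamma$ has at most $2X^{1-\theta}$ members, where $X=4000k^4mC/\gamma^2$.*

**Proof:** Apply Theorem 2.3 to $F/(2mC)$ with $\varepsilon=2000k^4X^{-\theta}$. At most $X^{0.98}\le X^{1-\theta}$ of the intervals have $F(\alpha,\beta)\ge2mC\varepsilon$. By (6), each of the others has length greater than $\gamma^2/(2mC\varepsilon)=X^{\theta-1}$. *Q.E.D.*

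## 3 Applications

In Sections 3.1 and 3.2 we take $0<\varepsilon\le1$ and $\alpha\in[0,1]$. The iteration counts do not include the single centering problem that supplies $x^0$.

### 3.1 Parametric Linear Programming

Consider

$$z^*(\alpha)=\max\{c_\alpha^Tx\mid \tilde A_\alpha x\le\tilde b_\alpha,\ x\ge0\},$$

where $\tilde A_\alpha$ is $p\times q$ and all data are affine in $\alpha$, with slopes in $[-1,1]$. Suppose the slope of $\tilde A_\alpha$ has rank $r$. Suppose also that for each $\alpha$ there are primal and dual optimal solutions $x^*,y^*$ of $l_1$-norm at most a given $R\ge1$. Apply Algorithm NPCP to the system

$$x,y\ge0,\qquad e^Tx\le R,\qquad e^Ty\le R,$$

$$\tilde A_\alpha x\le\tilde b_\alpha+\varepsilon e,\qquad \tilde A_\alpha^Ty\ge c_\alpha-\varepsilon e,\qquad \tilde b_\alpha^Ty-c_\alpha^Tx\le\varepsilon .$$

**Theorem 3.1** *Under these hypotheses, the resulting path $\bar x_\alpha\ge0$ violates each constraint by at most $\varepsilon$ and satisfies $|c_\alpha^T\bar x_\alpha-z^*(\alpha)|\le2R\varepsilon$ for all $\alpha$. The iteration count is (2) with $k=2r+2$, $m=2(p+q)+3$ and $C=2R/\varepsilon$.*

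**Proof:** The matrix $[B,\ d]$ consists of two blocks of rank $r$, one further row and one further column. We may take $u_i=2R$ on the second line of inequalities and $u_i=0$ on the first. The pair $(x^*,y^*)$ verifies (1), and a small perturbation of it is strictly feasible. Finally, every feasible $(x,y)$ satisfies

$$c_\alpha^Tx\le y^{*T}\tilde A_\alpha x\le z^*(\alpha)+R\varepsilon,\qquad c_\alpha^Tx+\varepsilon\ge\tilde b_\alpha^Ty\ge y^T\tilde A_\alpha x^*\ge z^*(\alpha)-R\varepsilon.\qquad Q.E.D.$$

The function $c_\alpha^T\bar x_\alpha$ is piecewise quadratic. It therefore yields the global maximum and minimum of $z^*(\alpha)$ to within $2R\varepsilon$.

### 3.2 The von Neumann Model With Signed Inputs

Let $\tilde A$ and $\tilde B$ be $p\times q$ matrices. Call $\alpha$ *attainable* if $(\tilde B-\alpha\tilde A)x\ge0$ for some probability vector $x$. The classical model has $\tilde A\ge0$. We assume only that $\tilde A$ has entries in $[-1,1]$ and rank $r\ge1$, so the attainable set need not be an interval.

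Consider probability vectors $x,y$ and a scalar $v$ satisfying

$$(\tilde B-\alpha\tilde A)x\ge(v-\varepsilon)e,\qquad(\tilde B-\alpha\tilde A)^Ty\le(v+\varepsilon)e. \tag{8}$$

Eliminate one coordinate each of $x$ and $y$, and apply Algorithm NPCP.

**Theorem 3.2** *With the iteration count (2) for $k=2r$, $m=2(p+q)$ and $C=1/\varepsilon$, we either show that no $\alpha\in[0,1]$ is attainable, or find $\bar\alpha$ and a probability vector $x$ such that $(\tilde B-\bar\alpha\tilde A)x\ge-2\varepsilon e$ and no $\alpha\in(\bar\alpha,1]$ is attainable.*

**Proof:** Take $u_i=1$ on (8) and $u_i=0$ elsewhere. Optimal strategies and the value of the matrix game $\tilde B-\alpha\tilde A$ verify (1), and a small perturbation of them is strictly feasible. Every feasible $v$ is within $\varepsilon$ of that value. Hence $\bar v_\alpha\ge-\varepsilon$ whenever $\alpha$ is attainable. Take the largest $\bar\alpha$ with $\bar v_{\bar\alpha}\ge-\varepsilon$, if there is one. *Q.E.D.*

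### 3.3 Separation With a Margin

Theorem 2.3 also bounds the length of a sequence of points in which every initial segment can be separated from the rest with a fixed margin.

**Theorem 3.3** *Let $v_1,\dots,v_N$ and $w_1,\dots,w_N$ lie in the unit ball of $\mathbf R^k$. Suppose $v_i^Tw_j\ge\varepsilon>0$ for $i\le j$, and $v_i^Tw_j\le-\varepsilon$ for $i>j$. Then $N\le1+(2000k^4/\varepsilon)^{98\sqrt k}$.*

**Proof:** Use $F(i,j)=(v_i^Tw_j-v_j^Tw_i)/2$ and the intervals $[i,i+1]$. *Q.E.D.*

## 4 Proofs of Main Theorems

### 4.1 Ordered Kernels of Low Rank

We first find a well-spread distribution on which the kernel nearly vanishes.

**Lemma 4.1** *Let $\Omega$ be a skew-symmetric $2k\times2k$ matrix with $\|\Omega\|\le1$, and let $z_1,\dots,z_N$ lie in the unit ball of $\mathbf R^{2k}$. Suppose that $F_{ij}=z_i^T\Omega z_j\ge0$ for $i<j$. Let $D=24\sqrt k$ and $0<\eta\le1$. Then there is a probability vector $\mu$ such that*

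$$\max_i\mu_i\le\frac1N\Big(\frac{30k}{\eta^4}\Big)^{D},\qquad \sum_{i,j}\mu_i\mu_jF_{ij}^2\le(26k\eta)^2. \tag{9}$$

**Proof:** The case $\Omega=0$ is trivial. Otherwise, by enlarging $\Omega$ and shrinking the $z_i$, we may assume $\|\Omega\|=1$.

*Step 1. The choice of $\mu$.* For a probability vector $\mu$, put

$$H(\mu)=-\sum_i\mu_i\ln\mu_i,\qquad \Sigma(\mu)=\eta^2I+\sum_i\mu_iz_iz_i^T,\qquad \Gamma(\mu)=\tfrac12\|\Sigma(\mu)^{1/2}\Omega\,\Sigma(\mu)^{1/2}\|_* .$$

Let $\mu$ maximize the continuous function

$$H(\mu)-D\ln\Gamma(\mu)-\frac D{2k}\ln\det\Sigma(\mu). \tag{10}$$

Write $\Sigma$ and $\Gamma$ for the values at this maximizer, and $E$ for expectation under $\mu$. For every probability vector we have $\eta^2I\preceq\Sigma(\cdot)\preceq2I$, so $\Gamma(\cdot)(\det\Sigma(\cdot))^{1/(2k)}$ lies in $[\eta^4,4k]$. Comparison with the uniform distribution gives

$$H(\mu)\ge\ln N-D\ln(4k/\eta^4). \tag{11}$$

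Choose an orthogonal matrix $O$ such that

$$\Lambda:=O^T\Sigma^{1/2}\Omega\Sigma^{1/2}O=\operatorname{diag}(\sigma_1J_2,\dots,\sigma_kJ_2),\qquad J_2=\begin{bmatrix}0&1\\-1&0\end{bmatrix},$$

with $\sigma_1\ge\dots\ge\sigma_k\ge0$. Then $\Gamma=\sum_j\sigma_j$. Put $\phi_i=O^T\Sigma^{-1/2}z_i$ and $R=\eta^2O^T\Sigma^{-1}O$. We have

$$F_{ij}=\phi_i^T\Lambda\phi_j,\qquad E\phi\phi^T=I-R,\qquad 0\preceq R\preceq I,\qquad \|R^{1/2}\Lambda\|=\eta\|\Omega\Sigma^{1/2}\|\le\sqrt2\,\eta. \tag{12}$$

The coordinates of $\phi$ are denoted by $\phi^{(1)},\dots,\phi^{(2k)}$.

*Step 2. Optimality conditions.* Let $f$ be a function of the index with $Ef=0$. For small $|t|$, let $\mu^t_i=(1+tf_i)\mu_i$. Put $M=E[f\phi\phi^T]$, and let $M_j$ be its $j$th diagonal $2\times2$ block. Then

$$\Sigma(\mu^t)=\Sigma^{1/2}O(I+tM)O^T\Sigma^{1/2}.$$

The singular values of $L^T\Omega L$ depend only on $LL^T$, so $\Gamma(\mu^t)=\frac12\|(I+tM)^{1/2}\Lambda(I+tM)^{1/2}\|_*$. Split $\Lambda$ into its $k$ blocks. The two largest singular values of $vw^T-wv^T$ equal the area spanned by $v$ and $w$, and the others vanish. The triangle inequality therefore gives

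$$\Gamma(\mu^t)\le\bar\Gamma(t):=\sum_j\sigma_j\sqrt{\det(I+tM_j)},$$

with equality at $t=0$. Hence the smooth function

$$\varphi(t)=H(\mu^t)-D\ln\bar\Gamma(t)-\frac D{2k}\ln\det(I+tM)$$

has a local maximum at $t=0$. If $M_j$ has eigenvalues $\chi_j\pm\kappa_j$, then

$$\sqrt{\det(I+tM_j)}=1+\chi_jt-\tfrac12\kappa_j^2t^2+o(t^2).$$

First fix $i$ with $\mu_i>0$, and take $f=\mathbf 1_{\{i\}}/\mu_i-1$. Then $M=\phi_i\phi_i^T-(I-R)\succeq-I$, and $\varphi'(0)=0$ reads

$$-\ln\mu_i-H(\mu)=\frac D\Gamma\sum_j\sigma_j\chi_j+\frac D{2k}\operatorname{tr}M\ \ge\ -2D.$$

Together with (11) and $4\exp(2)<30$, this proves the first part of (9).

For any $f$ with $Ef=0$, the second derivative of $H(\mu^t)$ at 0 is $-Ef^2$. Also $(\ln\bar\Gamma)''(0)\le-\sigma_1\kappa_1^2/\Gamma$. Thus $\varphi''(0)\le0$ gives

$$\frac{D\sigma_1}{\Gamma}\,\kappa_1^2+\frac D{2k}\|M\|_F^2\le Ef^2. \tag{13}$$

For an arbitrary $f$, apply (13) to $f-Ef$ and use $\|E\phi\phi^T\|_F^2\le2k$. This yields

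$$\|E[f\phi\phi^T]\|_F^2\le4k(Ef)^2+\frac{4k}D\,Ef^2. \tag{14}$$

By (12), $\sum\mu_i\mu_jF_{ij}^2\le\|\Lambda\|_F^2\le2\Gamma^2$. It therefore suffices to show that $\Gamma\le18k\eta$. Suppose instead that

$$\Gamma>18k\eta. \tag{15}$$

*Step 3. No singular value is large.* By (15), $\sigma_1>18\eta$. Each unit vector $v$ in the first coordinate plane has the form $\Lambda w/\sigma_1$ with $\|w\|=1$. By (12), $v^TRv\le2\eta^2/\sigma_1^2\le1/4$. The leading $2\times2$ block $T$ of $E\phi\phi^T$ therefore has $\det T\ge1/2$.

Put

$$g_1=\tfrac12\big((\phi^{(1)})^2-(\phi^{(2)})^2\big),\qquad g_2=\phi^{(1)}\phi^{(2)}.$$

For every $f$ we have $\kappa_1^2=(Efg_1)^2+(Efg_2)^2$. Taking $f=g_l-Eg_l$ in (13) gives $\operatorname{Var}g_l\le\Gamma/(D\sigma_1)$ for $l=1,2$. On the other hand, $g_1^2+g_2^2=\frac14((\phi^{(1)})^2+(\phi^{(2)})^2)^2$. Jensen's inequality then gives

$$\operatorname{Var}g_1+\operatorname{Var}g_2\ge\tfrac14(T_{11}+T_{22})^2-\tfrac14(T_{11}-T_{22})^2-T_{12}^2=\det T\ge\tfrac12 .$$

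Hence

$$\sigma_1\le4\Gamma/D. \tag{16}$$

*Step 4. Use of the order.* Let $i_0$ be a median of $\mu$. Put $\ell_i=2$ for $i<i_0$ and $\ell_i=0$ for $i>i_0$, and choose $\ell_{i_0}\in[0,2]$ so that $E\ell=1$. Put $\ell'=2-\ell$. Then $\ell_i\ell'_jF_{ij}\ge0$ for all $i,j$.

For an array $Y$, write $\langle Y\rangle=\sum_{i,j}\mu_i\mu_j\ell_i\ell_j'Y_{ij}$. Let $J=\operatorname{diag}(J_2,\dots,J_2)$ and $G_{ij}=\phi_i^TJ\phi_j$. With products of arrays taken entrywise, the Cauchy–Schwarz inequality gives

$$\langle FG\rangle^2\le\langle F\rangle\,\langle FG^2\rangle. \tag{17}$$

We estimate the three quantities in turn.

Since $E\phi\phi^T\preceq I$, we have $\|E\ell\phi\|^2\le E\ell^2\le2$, and likewise for $\ell'$. By (16),

$$\langle F\rangle=(E\ell\phi)^T\Lambda(E\ell'\phi)\le2\sigma_1\le8\Gamma/D. \tag{18}$$

Next let $M=E[(\ell-1)\phi\phi^T]$, so that $\|M\|_F^2\le2k/D$ by (13). Put

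$$U=E[\ell\phi\phi^T]=I-R+M,\qquad V=E[\ell'\phi\phi^T]=I-R-M.$$

Then $\langle FG\rangle=\operatorname{tr}(U\Lambda VJ^T)$, while $\operatorname{tr}(\Lambda J^T)=2\Gamma$. By (12) and (16),

$$\|R\Lambda\|_*\le3k\eta,\qquad \|M\Lambda\|_*\le\|M\|_F\|\Lambda\|_F\le\sqrt{2k/D}\,\sqrt{2\sigma_1\Gamma}\le4\sqrt k\,\Gamma/D=\Gamma/6 .$$

The same bounds hold for $\Lambda R$ and $\Lambda M$. We have $U\Lambda V-\Lambda=(U-I)\Lambda V+\Lambda(V-I)$ and $\|V\|\le2$. Using (15), we conclude that

$$\langle FG\rangle\ge2\Gamma-3(3k\eta+\Gamma/6)\ge\Gamma. \tag{19}$$

Finally, for $p=1,\dots,2k$, put

$$U_p=E[\ell\phi^{(p)}\phi\phi^T],\qquad V_p=E[\ell'\phi^{(p)}\phi\phi^T],\qquad \lambda_p=\sigma_{\lceil p/2\rceil}.$$

Expanding $F$ in coordinates gives

$$\langle FG^2\rangle=\sum_{p,q}\Lambda_{pq}\operatorname{tr}(U_pJV_qJ^T)\le\tfrac12\sum_p\lambda_p\big(\|U_p\|_F^2+\|V_p\|_F^2\big).$$

By (14), $\|U_p\|_F^2\le4k(E\ell\phi^{(p)})^2+16k/D$, and similarly for $V_p$. Since $\sum_p\lambda_p=2\Gamma$ and $\|E\ell\phi\|^2,\|E\ell'\phi\|^2\le2$, we obtain

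$$\langle FG^2\rangle\le8k\sigma_1+32k\Gamma/D\le64k\Gamma/D. \tag{20}$$

Substituting (18)–(20) into (17) gives $D^2\le512k$. This contradicts $D^2=576k$. *Q.E.D.*

**Proof of Theorem 2.3:** We may assume $N\ge1$, so that $\varepsilon\le1$. Restrict $F$ to the finitely many endpoints. By Lemma A.3, every row is a combination of at most $2k$ selected rows, with coefficients in $[-1,1]$. By skew-symmetry the same coefficients work for the columns. Divide the coefficient vectors by $\sqrt{2k}$ and the selected principal submatrix by $2k$, and pad with zeros. This gives

$$F(\alpha,\beta)/(4k^2)=z(\alpha)^T\Omega z(\beta),\qquad \|z(\alpha)\|\le1,\quad\|\Omega\|\le1,$$

with $\Omega$ skew-symmetric of order $2k$.

Put $z_i=(z(\alpha_i)+z(\beta_i))/2$, $F_{ij}=z_i^T\Omega z_j$ and $Y_{ij}=z(\alpha_i)^T\Omega z(\beta_j)$. For $i<j$, the entry $F_{ij}$ is the average of four nonnegative numbers, two of which are $Y_{ij}$ and $-Y_{ji}$. Thus Lemma 4.1 applies, and $|Y_{ij}|\le4|F_{ij}|$ for $i\ne j$. Also $\delta\le Y_{ii}\le1$, where $\delta=\varepsilon/(4k^2)$.

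Take $\mu$ from Lemma 4.1 with $\eta=\delta/(208k^{3/2})$. The matrix $(\sqrt{\mu_i\mu_j}\,Y_{ij})$ has rank at most $2k$ and trace at least $\delta$. Therefore

$$\frac{\delta^2}{2k}\le\sum_{i,j}\mu_i\mu_jY_{ij}^2\le\max_i\mu_i+16(26k\eta)^2=\max_i\mu_i+\frac{\delta^2}{4k}.$$

By (9),

$$N\le\frac{4k}{\delta^2}\Big(\frac{30k}{\eta^4}\Big)^D\le\Big(\frac{500k^2}\delta\Big)^{4D+2}\le\Big(\frac{2000k^4}\varepsilon\Big)^{98\sqrt k}.\qquad Q.E.D.$$

### 4.2 The Upper Bound

We begin with the map (4). Part (i) below is the familiar calculation of Roos and Vial [18].

**Lemma 4.2** *Let $w>0$, $x^+=\mathcal N_\alpha(w)$ and $v=W^{-1}s_\alpha(x^+)-e$.*

*(i) If $\|v\|<1$, then $s_\alpha(x^+)>0$ and $\tau_\alpha(x^+)\le\|v\|^2$.*

*(ii) If $w=s_\alpha(x)$, then $\|v\|=\tau_\alpha(x)$.*

*(iii) If $\rho(w,\hat s_\alpha)\le0.02$, then $\|v\|\le2\rho(w,\hat s_\alpha)$.*

*(iv) For fixed $w$, each affine function of $\mathcal N_\alpha(w)$ is a ratio of polynomials in $\alpha$ of degree at most $2k+1$.*

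**Proof:** The normal equations of (4) say that $y=W^{-1}(e-v)$ satisfies $A_\alpha^Ty=0$. Since $s_\alpha(x^+)_i\,y_i=1-v_i^2$, part (i) follows from Lemma A.1.

Let $\Pi$ be the orthogonal projection onto the range of $W^{-1}A_\alpha$, so that $\Pi v=\Pi e$. In case (ii), $v$ lies in that range, and hence $v=\Pi e$. In general,

$$\Pi v=\Pi(e-\hat S_\alpha^{-1}w),\qquad(I-\Pi)v=(I-\Pi)(W^{-1}\hat s_\alpha-e).$$

Part (iii) follows because $|\exp(t)-1|\le1.02|t|$ for $|t|\le0.02$.

For (iv), the pair $(x^+,y)$ solves the nonsingular system

$$A_\alpha x-W^2y=b+\alpha d-2w,\qquad A_\alpha^Ty=0.$$

Its matrix is affine in $\alpha$ with a slope of rank at most $2k$. Its determinant thus has degree at most $2k$, and the numerators in Cramer's rule have degree at most $2k+1$. *Q.E.D.*

In the next two lemmas, $x$ and $x'$ are the well-centered points at $\alpha$ and $\beta=\alpha+h$. We write $\tau,\omega$ and $\tau',\omega'$ for the corresponding quantities.

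**Lemma 4.3** *If (5) holds, then for each $t\in[0,1]$ the point $x_t=(1-t)x+tx'$ is a $\frac1{10}$-approximate center at $\alpha+th$.*

**Proof:** The slack of $x_t$ at $\alpha+th$ is

$$s_t=(1-t)s+ts'+t(1-t)hB(x'-x).$$

By (5), $\|S^{-1}(s_t-s)\|\le1/20$ and $\|S'^{-1}(s_t-s')\|\le1/19$. In particular $s_t>0$.

Let $y$ and $y'$ attain the minimum in Lemma A.1 at the two endpoints, and put $y_t=(1-t)y+ty'$. Both $\|S_ty-e\|$ and $\|S_ty'-e\|$ are at most $1.001/19+0.001<0.054$. Hence so is $\|S_ty_t-e\|$. Moreover,

$$A_{\alpha+th}^Ty_t=t(1-t)hB^T(y-y').$$

With $a=\|S^{-1}s'-e\|$, condition (5) gives

$$h\,u^T|y-y'|\le\omega\tau+\omega'\tau'+h\omega\frac a{1-a}\le0.002+\frac1{19}<0.055 .$$

Now let $\|S_t^{-1}A_{\alpha+th}\xi\|\le1$. By Lemma A.2,

$$e^TS_t^{-1}A_{\alpha+th}\xi\le\|S_ty_t-e\|+y_t^TA_{\alpha+th}\xi\le0.054+0.055/4<0.07 .$$

Thus $\tau_{\alpha+th}(x_t)<0.07$, and Lemma A.1 completes the proof. *Q.E.D.*

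**Lemma 4.4** *Algorithm NPCP accepts an interval $[\alpha,\beta]$ of length $h$ whenever*

$$(1+hmC)\,\rho(\hat s_\alpha,\hat s_\beta)+h\,\|\hat S_\alpha^{-1}B(\hat x_\beta-\hat x_\alpha)\|\le\tfrac1{100}. \tag{21}$$

**Proof:** Put $\hat\rho=\rho(\hat s_\alpha,\hat s_\beta)$. Lemma A.1 gives $\rho(s,\hat s_\alpha)\le1.01\tau$. So $\rho(s,\hat s_\beta)\le0.012$, and Step 1 is passed by Lemma 4.2(iii).

After Step 2 we also have $\rho(s',\hat s_\beta)\le1.01\tau'$. The vectors $s,s',\hat s_\alpha,\hat s_\beta$ are then within $0.013$ of one another in the metric $\rho$. Hence they agree componentwise within a factor $1.02$. It follows that

$$\omega\le1.02\,mC,\qquad(1+\omega)(\tau+\tau')\le0.00202,\qquad\|S^{-1}s'-e\|\le1.02\big(\hat\rho+1.01(\tau+\tau')\big).$$

The first term of (5) is thus at most $1.05(1+hmC)\hat\rho+0.003$.

By Lemmas A.1 and A.2, $|B(x-\hat x_\alpha)|\le1.01\tau u$ and $|B(x'-\hat x_\beta)|\le1.01\tau'u$. The second term of (5) is thus at most $1.02h\|\hat S_\alpha^{-1}B(\hat x_\beta-\hat x_\alpha)\|+0.003$. The sum is less than $1/20$. *Q.E.D.*

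**Proof of Theorem 2.1:** Correctness follows from Lemma 4.3. By Lemma 4.2, the decrement is at most $1/4$ at the start of Step 2, and each Newton step replaces it by at most its square. Throughout that step, $\omega_\beta(x')\le\frac43mC$ by (6) and Lemma A.1. Hence $O(\ln\ln(8mC))$ Newton steps suffice. The initialization is the same.

The number of iterations is one more than twice the number of rejections. We count the rejected intervals of a fixed length $h$; these do not overlap. Put $\lambda=hmC$. By (6), the left side of (21) is at most $(1+\lambda)\sqrt{2\lambda}+2\lambda$. So nothing is rejected when $\lambda\le10^{-5}$. This also proves the bound $O(mC)$ for a uniform grid.

Suppose now that $\lambda>10^{-5}$, and put $\gamma=1/(400(1+\lambda))$. The vector $\hat s_\alpha$ is continuous in $\alpha$ by the implicit function theorem. Cut $[0,1]$ into *blocks* from left to right. End each block when $\hat s_\alpha$ first reaches $\rho$-distance $\gamma$ from its value at the start of the block. By Corollary 2.1, the number of blocks is

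$$N_\gamma=O\big(k^4\lambda^2(mC)^{1-\theta}\big).$$

At most $N_\gamma$ of the rejected intervals fail to lie inside a block.

Fix a block, let $w$ be the value of $\hat s_\alpha$ at its start, and put $\tilde x_\alpha=\mathcal N_\alpha(w)$. By Lemmas 4.2, A.1 and A.2, throughout the block

$$\tilde x_\alpha\in\mathcal X_\alpha,\qquad|B(\tilde x_\alpha-\hat x_\alpha)|\le5\gamma^2u .$$

For a rejected interval $[\alpha,\beta]$ inside the block, the first term of (21) is at most $1/200$. The second term therefore exceeds $1/200$. Since $u^TW^{-1}e\le mC$, we obtain

$$h\sum_i\frac{|B_i(\tilde x_\beta-\tilde x_\alpha)|}{w_i}\ \ge\ \frac1{202}-10\gamma^2\lambda\ \ge\ \frac1{250}, \tag{22}$$

where $B_i$ is the $i$th row of $B$.

On the block, $B_i\tilde x_\alpha-d_i$ stays in $[-u_i,u_i]$. By Lemma 4.2(iv), it is constant or takes each value at most $2k+1$ times. Its total variation is therefore at most $2(2k+1)u_i\le6ku_i$. So the left sides of (22) sum to at most $6k\lambda$, and the block contains at most $1500k\lambda$ rejected intervals of length $h$.

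There are also only $1/h=mC/\lambda$ dyadic intervals of length $h$. The number rejected is therefore

$$O\Big(\min\big\{k^5\lambda^3(mC)^{1-\theta},\ mC/\lambda\big\}\Big).$$

The values of $\lambda$ form a geometric progression of ratio 2. Over such a progression, $\sum\min\{a\lambda^3,a'/\lambda\}=O(a^{1/4}a'^{3/4})$. The total is $O(k^{5/4}(mC)^{1-\theta/4})$, which is (2). *Q.E.D.*

### 4.3 The Lower Bound

We construct a system in which a few moving inequalities force $x$ to encode many digits of $\alpha$. Let $g(q)$ be the least rank of a skew-symmetric matrix of order $2^q$ whose entries above the diagonal lie in $[1,3]$. The following bound is known (see [1]).

**Lemma 4.5** *$g(q)=O(q^3)$.*

**Proof:** Identify $0,\dots,2^q-1$ with the leaves of a complete binary tree. Let $v_a$ and $w_a$ be the incidence vectors of the nodes having $a$ in their left and right subtrees, respectively. Their norms are at most $\sqrt q$, and $v_a^Tw_c$ is 1 if $a<c$ and 0 otherwise. Lemma A.4 with $\varepsilon=1/(4q)$ gives a matrix $Y$ of rank $O(q^3)$ within $1/4$ of this triangular matrix in every entry. Take $2(Y-Y^T)$. *Q.E.D.*

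**Theorem 4.1** *Let $q\ge4$, $\nu\ge2$ and $g=g(q)$. There is a system satisfying Assumptions 1 and 2, with $2g+4$ moving inequalities, at most $(2^q(\nu+1))^3$ fixed inequalities, and condition number*

$$C=32(g+2)\,2^{(q+16)\nu},$$

*on which every feasible piecewise-linear path has at least $2^{(q-1)(\nu-1)}$ pieces.*

**Proof:** Put $P=2^q$ and $\lambda=2^{-8}$. Let $T$ be a matrix attaining $g(q)$, indexed by $0,\dots,P-1$.

*Step 1. The fixed inequalities.* A *word* $a$ has letters $a_1,\dots,a_\nu\in\{0,\dots,P-1\}$ and a last letter $a_{\nu+1}\in\{0,1\}$. Its value is

$$t(a)=\sum_{j=1}^\nu a_jP^{-j}+a_{\nu+1}P^{-\nu}.$$

Let $\mathcal V$ be the span of the functions of words that depend on at most three letters. Our variable $x$ is a linear functional $f\mapsto x[f]$ on $\mathcal V$ with $x[1]=1$. These functionals form an affine space, which we identify with $\mathbf R^n$.

The fixed inequalities are $x[\chi]\ge0$, where $\chi$ runs over the indicators of prescribed values in three positions. They imply that

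$$x[f]\le x[f']\quad\text{whenever } f\le f'\text{ and both depend only on the same three letters.} \tag{23}$$

In particular, they define a bounded set. The expectation under any distribution on words satisfies them, and the uniform distribution satisfies them strictly.

*Step 2. The moving inequalities.* For $p\in\{0,\dots,P-1\}$, define

$$\psi_p(a)=\sum_{j=1}^\nu\lambda^jT(p,a_j),\qquad\psi_*(a)=\sum_{1\le i<j\le\nu}\lambda^{i+j}T(a_i,a_j).$$

Apply Lemma A.3 to the rows of $T$. This selects $g$ of the functions $\psi_p$, of which all the others are combinations with coefficients in $[-1,1]$. For each selected function $\psi$, and also for $\psi=\psi_*$ and $\psi=1$, impose

$$-1/C\le x[t\psi]-\alpha\,x[\psi]\le1/C. \tag{24}$$

Each $t\psi$ lies in $\mathcal V$, so these are $2g+4$ inequalities of the required form. Applying (23) term by term gives $|x[\psi]|\le1$. We may therefore take $u_i=1$ on (24) and $u_i=0$ elsewhere.

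Given $\alpha\in[0,1]$, fix $a_1,\dots,a_\nu$ and randomize $a_{\nu+1}$ so that $t(a)$ has mean $\alpha$. The corresponding expectation $x$ satisfies $x[t\psi]=\alpha x[\psi]$, which verifies (1). Mixing in a little of the uniform distribution gives a strictly feasible point. Thus both Assumptions hold.

*Step 3. The last digit is forced.* Fix $c_1,\dots,c_\nu$ with $P/4\le c_i<3P/4$, and put

$$\alpha_c=\sum_{i=1}^\nu c_iP^{-i}+\tfrac12P^{-\nu}.$$

We claim that every $x\in\mathcal X_{\alpha_c}$ satisfies

$$x[\mathbf 1(a_\nu\ne c_\nu)]\le1/4. \tag{25}$$

Let $\Psi=\sum_{i=1}^\nu\lambda^i\psi_{c_i}-\psi_*+\psi_*(c)$. This is a combination of the $g+2$ functions in (24) with coefficients in $[-1,1]$. Hence

$$x[(t-\alpha_c)\Psi]\le(g+2)/C=\tfrac1{32}(\lambda^2/P)^\nu. \tag{26}$$

To bound the left side from below, write $t-\alpha_c=\sum_{l=1}^{\nu+1}t_l$, where

$$t_l=(a_l-c_l)P^{-l}\quad(l\le\nu),\qquad t_{\nu+1}=(a_{\nu+1}-\tfrac12)P^{-\nu}.$$

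Also write $\Psi=\sum_{1\le i\le j\le\nu}f_{ij}$, where $f_{ii}=\lambda^{2i}T(c_i,a_i)$ and, for $i<j$,

$$f_{ij}=\lambda^{i+j}\big(T(c_i,a_j)-T(a_i,a_j)+T(c_j,a_i)+T(c_i,c_j)\big).$$

For all $i\le j$ we have $|f_{ij}|\le12\lambda^{i+j}$. By skew-symmetry, $f_{ij}=0$ whenever $a_i=c_i$. When $a_i\ne c_i$, the numbers $t_i$ and $f_{ii}$ have the same sign, with $|t_i|\ge P^{-i}$ and $|f_{ii}|\ge\lambda^{2i}$. Thus

$$\pi_i:=t_if_{ii}\ge(\lambda^2/P)^i\,\mathbf 1(a_i\ne c_i).$$

We charge every other product $t_lf_{ij}$ to $\pi_{\min(l,i)}$.

If $l\ge i$, then $|t_lf_{ij}|\le\kappa_{il}\kappa'_{ij}\pi_i$. Here $\kappa_{ii}=\kappa'_{ii}=1$, while $\kappa_{il}=P^i\max|t_l|$ for $l>i$ and $\kappa_{ij}'=12\lambda^{j-i}$ for $j>i$. Since $|a_l-c_l|\le\frac34(P-1)$ for $l\le\nu$, we have $\sum_{l>i}\kappa_{il}\le3/4$. The total charge of this kind to $\pi_i$ is at most $\frac74(1+\frac{12}{255})-1<0.84$.

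If $l<i$, then $|t_lf_{ij}|\le12\lambda^{i+j-2l}\pi_l$. The total charge of this kind to $\pi_l$ is at most $12/255^2<0.01$.

Each of these comparisons involves only the letters $a_l,a_i,a_j$, so (23) applies to it. The charges to each $\pi_i$ total less than $7/8$. Therefore

$$x[(t-\alpha_c)\Psi]\ge\tfrac18\sum_{i=1}^\nu x[\pi_i]\ge\tfrac18(\lambda^2/P)^\nu\,x[\mathbf 1(a_\nu\ne c_\nu)].$$

With (26), this proves (25).

*Step 4. Counting breakpoints.* There are $(P/2)^{\nu-1}$ admissible choices of $c_1,\dots,c_{\nu-1}$. For each, let $c_\nu$ take the values $P/2-1$, $P/2$ and $P/2+1$ in turn. The quantity $x[\mathbf 1(a_\nu=P/2)]$ is an affine function of $x$. Along a feasible path, by (25), its values at these three parameters are at most $1/4$, at least $3/4$, and at most $1/4$. So the path is not affine on the interval that they span. These intervals are disjoint, and each contains a breakpoint. *Q.E.D.*

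**Proof of Theorem 2.2:** By Lemma 4.5, for large $k$ we can choose $q\ge4$ of order $k^{1/3}$ with $2g(q)+4\le k$. Let $\nu\to\infty$ in Theorem 4.1. Then $m=O_k(\ln^3C)$, and the number of pieces is

$$\Omega_k\big(C^{(q-1)/(q+16)}\big)=\Omega_k\big(C^{\,1-17/(q+16)}\big).\qquad Q.E.D.$$

## A Appendix

### A.1 Approximate Centers

In this subsection, $s=s_\alpha(x)>0$ and $\tau=\tau_\alpha(x)$.

**Lemma A.1** *We have $\tau=\min\{\|Sy-e\|\mid A_\alpha^Ty=0\}$. If $\tau<1$, then*

$$\|S^{-1}\hat s_\alpha-e\|=\|S^{-1}A_\alpha(x-\hat x_\alpha)\|\le\tau/(1-\tau).$$

**Proof:** Both expressions for $\tau$ equal the length of the projection of $e$ onto the range of $S^{-1}A_\alpha$. The inequality is [15, Theorem 4.1.13], applied to the logarithmic barrier. *Q.E.D.*

The next lemma is a two-sided version of [21, Lemma 4.2].

**Lemma A.2** *For all $\xi\in\mathbf R^n$, $\ |B\xi|\le\|S^{-1}A_\alpha\xi\|\,u$.*

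**Proof:** If $\|S^{-1}A_\alpha\xi\|\le1$, then $x+\xi$ and $x-\xi$ both lie in $\mathcal X_\alpha$. Assumption 2 gives $|2B\xi|\le2u$. *Q.E.D.*

### A.2 Two Facts From Linear Algebra

**Lemma A.3** *From a finite family of vectors spanning a space of dimension $g$, one can select $g$ so that every member is a combination of them with coefficients in $[-1,1]$.*

**Proof:** Select $g$ members spanning the largest volume, and use Cramer's rule. *Q.E.D.*

**Lemma A.4 (Johnson and Lindenstrauss [10], inner-product form)** *For $N\ge2$ vectors in a Euclidean space and $0<\varepsilon<1$, there is a linear map $L$ into a Euclidean space of dimension $O(\varepsilon^{-2}\ln N)$ such that any two of the vectors $v,w$ satisfy*

$$|(Lv)^T(Lw)-v^Tw|\le\varepsilon\|v\|\,\|w\|.$$
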